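# The Regret Exponents of Deterministic Truthful Demand Response with a Fixed Number of Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

In demand response, a distributor pays selected consumers to reduce their load without knowing their costs or how reliably they respond. Jain and Gujar (2020) proposed a bandit mechanism that aims at a locally optimal selection and is truthful in expectation. We ask what is possible for deterministic, individually rational mechanisms that pay on delivery and are truthful for every realization of the responses. We measure both the usual regret and the *local regret*, which is the total gain forgone by not adding or removing one consumer in each round.

Fix any number $n\ge2$ of consumers who bid once, with bounded costs and bounded time-varying shortages. We prove that local regret $\tilde O(T^\alpha)$ and regret $\tilde O(T^\beta)$ are achievable together if and only if
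$$\alpha\ge 1/2,\qquad \beta\ge 2/3,\qquad \alpha+2\beta\ge2.$$
This holds whether regret is measured against their greedy benchmark or against the global optimum. Thus local optimality escapes the $T^{2/3}$ barrier for deterministic truthful bandits. The matching mechanism uses simultaneous Diophantine approximation, and its constants are $n^{O(n)}$. When response probabilities have a known positive lower bound, a polynomial-time variant attains $\tilde O(\sqrt T)$ local regret with polynomial constants.

## Introduction

A *demand response program* lets a distributor cover a shortage by paying consumers, whom we call *agents*, to use less electricity. Each agent has a private cost per unit reduction (CPR). It delivers a requested reduction only with some probability, its acceptance rate (AR). The distributor must elicit the CPRs, learn the ARs, and select a subset of agents in every round.

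Jain and Gujar (2020) settle for subsets that cannot be improved by adding or removing one agent. Their algorithm GLS finds such a local optimum when the ARs are known. For its learning version, GLS-MAB, they state an $O(\sqrt T)$ regret bound against GLS. They define dominant strategy incentive compatibility (DSIC), regard it as too demanding, and pursue truthfulness in expectation instead. How much of the $\sqrt T$ rate can a DSIC mechanism keep?

The answer depends on what approaching a local optimum means. Competing with the particular local optimum chosen by GLS costs $T^{2/3}$, just as competing with the global optimum does. Making the selected sets nearly locally optimal costs only $\tilde O(\sqrt T)$. For fixed $n$, we determine the whole trade-off between these goals up to logarithmic factors.

### Contributions

All results concern the bounded model with one-time bids defined below.

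- We construct a deterministic, individually rational DSIC mechanism, DF-MAB. For fixed $n$ and any $\Lambda\in[\sqrt{T\ln T},T^{2/3}]$, it has local regret $O(\Lambda)$ and global regret $O(T\sqrt{\ln T/\Lambda})$. It needs no gap assumption and no lower bound on the ARs (Theorems 1 and 2).
- We show that local regret $\Lambda\geq1$ forces regret $\Omega(T/\sqrt\Lambda)$ against GLS for every such mechanism, and that worst-case local regret is always $\Omega(\sqrt T)$. This determines the achievable exponents (Theorem 3 and Corollary 1).
- For ARs with a known positive lower bound, we attain $\tilde O(\sqrt T)$ local regret in polynomial time, without a global guarantee (Theorem 4).
- We give a three-agent instance on which GLS-MAB has linear regret, so its stated bound needs a further assumption.

## Related Work

Li, Hu, and Li (2020) study the same quadratic loss without costs or incentives. They obtain $O(\sqrt{T\log T})$ regret for time-varying targets.

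The closest work on incentives is by Babaioff, Sharma, and Slivkins (2014) and Devanur and Kakade (2009). They prove $T^{2/3}$ lower bounds for deterministic truthful auctions that select one agent per round. The former also show, for exploration-separated rules, that worst-case regret $T^\beta$ forces regret of nearly $T^{2(1-\beta)}$ on instances with a large gap. Our lower bound adapts their idea that payments must be computable from observed outcomes. Our main contribution is the construction that matches it for local regret, all the way down to $\sqrt T$.

For several slots, Gatti et al. (2015) obtain $\tilde O(T^{2/3})$ regret with dominant strategies. Faster rates have been obtained by allowing truthfulness in expectation (Babaioff, Kleinberg, and Slivkins 2010), or by ignoring losses below a fixed tolerance (Padmanabhan et al. 2017). We keep truthfulness for every realization and count arbitrarily small local gains. Local regret is analogous to Nash regret in potential games (Cui et al. 2022).

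The construction draws on four known ideas:

- sign-preserving Diophantine rounding (Frank and Tardos 1987);
- composition of selection rules whose winners cannot alter the winning set (Aggarwal and Hartline 2006; Milgrom and Segal 2020);
- sampling rounds designated independently of the bids (Babaioff, Kleinberg, and Slivkins 2010);
- adaptive partitioning of contexts (Slivkins 2014).

## Mathematical Model

There are agents $N=\{1,\dots,n\}$ and a known horizon $T\ge3$. We normalize the market cost coefficient to $C=1$. Agent $i$ has CPR $c_i\in[0,1]$ and AR $p_i\in[0,1]$. The shortages $D_t\in[0,n]$ form an arbitrary fixed sequence, revealed round by round.

If selected in round $t$, agent $i$ delivers $X_{t,i}\sim\mathrm{Bernoulli}(p_i)$ units. These outcomes are independent, are not controlled by the agents, and are observed only for selected agents.

Write $P(S)=\sum_{i\in S}p_i$. At shortage $D$, the expected loss of a set $S$ is
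$$(P(S)-D)^2+\sum_{i\in S}p_i(1-p_i+c_i)=D^2-W(S),$$
where
$$W(S)=2\sum_{i\in S}p_iu_i-\sum_{i,j\in S,\ i\ne j}p_ip_j,\qquad u_i=D-\tfrac12-\tfrac{c_i}2 .$$
The last sum is over ordered pairs. We write $S+j$ and $S-j$ for adding and removing an agent. For $j\notin S$,
$$W(S+j)-W(S)=2p_j\,(u_j-P(S)).\tag{1}$$
In this notation, GLS scans the agents in decreasing order of $p_i+u_i$ and adds $i$ to its current set $S$ if $u_i>P(S)$.

Let $W_t$ denote $W$ at $D_t$. Let $S_t$ be the selected set and $S_t^*$ the output of GLS with the true parameters. Under truthful bidding, the *regret against GLS*, the *global regret* and the *local regret* are
$$R=\mathbb E\sum_t\big[W_t(S_t^*)-W_t(S_t)\big],\qquad R^G=\mathbb E\sum_t\big[\max_SW_t(S)-W_t(S_t)\big],$$
$$R^L=\mathbb E\sum_t\Big[\max_{|S\triangle S_t|\le1}W_t(S)-W_t(S_t)\Big].$$
The first two are those of Jain and Gujar. A round contributes zero to $R^L$ exactly when $S_t$ is a local optimum. Both $R$ and $R^L$ are at most $R^G$.

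### The Demand Response Mechanism

Each agent submits one bid $b_i\in[0,1]$. In round $t$, the mechanism chooses $S_t$ and offer prices $r_i^t$. These are deterministic functions of the bids, the shortages so far, and the previously observed outcomes. An agent is paid only when it delivers, so its utility is $\sum_t\mathbb 1(i\in S_t)X_{t,i}(r_i^t-c_i)$.

**Definition 1** *A mechanism is DSIC if bidding $c_i$ maximizes agent $i$'s utility for all bids of the others, all shortage sequences, and all outcome tables $X\in\{0,1\}^{T\times n}$. It is individually rational (IR) if $r_i^t\ge b_i$ whenever $i\in S_t$.*

### Challenges

- A truthful price depends on what would have happened under other bids. This can require precise data about agents who are not being selected.
- Removing agents permanently avoids that need. However, a later removal lowers $P(S)$, which by (1) can make an earlier reject worth adding.
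- Coarse estimates must therefore identify rejects who remain rejects however the near ties are later resolved.

## Approximate Information Setting

We first suppose that estimates of the ARs are given. We round the instance so that near ties become exact ties. We then break those ties using the bids, which are known exactly.

### Diophantine Filter (DF) Algorithm

Dirichlet's theorem states that for any at most $n$ reals $x_i$ and any integer $M\ge1$, there is an integer $1\le s\le M^n$ such that every $sx_i$ is within $1/M$ of an integer. Put $K=(8n)^n$. Taking $x_i=\hat p_i/(8Kw)$ and $M=8n$ shows that Step 1 below succeeds.

**Algorithm 1:** Diophantine Filter (DF)

**Input:** A pool $U\subseteq N$, estimates $\hat p_i\in[0,1]$ and bids $b_i$ for $i\in U$, and an interval $I=[d,d+w)$ of shortages.
**Output:** A set $A\subseteq U$, and integers $q_i,a_i$ for $i\in U$.

1. Find the least $s\in\{1,\dots,K\}$ such that, with $g=8Kw/s$, every $\hat p_i/g$ is within $1/(8n)$ of an integer $q_i$.
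2. Set $a_i=\lfloor (d-\frac12-\frac{b_i}2)/g+\frac12\rfloor$.
3. Define $Q(S)=\sum_{i\in S}q_i$ and $V(S)=2\sum_{i\in S}q_ia_i-\sum_{i,j\in S,\,i\ne j}q_iq_j$.
4. Return the set $A\subseteq U$ that lexicographically maximizes $\big(V(A),\,|A|,\,-\sum_{i\in A}b_i\big)$. Break remaining ties in a fixed order.

Note that $8w\le g\le8Kw$ and $q_i\ge0$. Neither $g$ nor $q$ depends on the bids. As in (1), $V(S+j)-V(S)=2q_j(a_j-Q(S))$.

**Lemma 1** *If an agent in $A$ lowers its bid, DF returns the same set $A$.*

**Proof:** Lowering $b_i$ weakly increases $a_i$. The score of every set containing $i$ changes by the same nonnegative vector. All other scores are unchanged. □

Call the input *accurate* if bids are truthful and $\sum_{i\in U}|\hat p_i-p_i|\le w$. In the next two lemmas the input is accurate and $D\in I\cap[0,n]$.

**Lemma 2** *For all $S\subseteq U$ and $i\in U$,*
$$\big|\,u_i-P(S)-g\,(a_i-Q(S))\,\big|<g.\tag{2}$$
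*If $q_i=0$, then $p_i\le g/4$. If $g\le1$, then every $S\subseteq U$ with $V(S)=V(A)$ satisfies*
$$W(S)\ge\max_{S'\subseteq U}W(S')-6ng.\tag{3}$$

**Proof:** We have $\sum_{i\in U}|p_i-gq_i|\le w+g/8\le g/4$ and $|u_i-ga_i|\le w+g/2\le5g/8$. These give the first two claims.

If $g\le1$, then $gQ(S)\le5n/4$. Since $|u_i|\le n$, every $S\subseteq U$ satisfies
$$|W(S)-g^2V(S)|\le2\Big(\frac{ng}4+\frac{5n}4\cdot\frac{5g}8\Big)+\frac g4\Big(n+\frac{5n}4\Big)<3ng.$$
As $A$ maximizes $V$, (3) follows. □

The next lemma shows that the rejects never have to be reconsidered.

**Lemma 3** *Let $S\subseteq A$ satisfy $u_k\le P(S)$ for all $k\in A\setminus S$. Then $u_j\le P(S)$ for all $j\in U\setminus S$.*

**Proof:** Fix $j\in U\setminus A$. Ties in $V$ favor larger sets, so $V(A+j)<V(A)$. Hence $a_j\le Q(A)-1$. If $Q(S)=Q(A)$, then (2) gives $u_j<P(S)$.

Otherwise there is $k\in A\setminus S$ with $q_k>0$. From $V(A)\ge V(A-k)$ we get $a_k\ge Q(A-k)$. From $u_k\le P(S)$, (2) and integrality we get $a_k\le Q(S)\le Q(A-k)$. Thus $a_k=Q(A-k)$, and so $V(A-k)=V(A)$.

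Suppose that $b_j<b_k$. Then $a_j\ge a_k=Q(A-k)$, which gives $V(A-k+j)\ge V(A)$. The set $A-k+j$ has the same size as $A$ and a smaller sum of bids, contradicting the choice of $A$. Therefore $b_j\ge b_k$, and $u_j\le u_k\le P(S)$. □

## Imperfect Information Setting: Unknown ARs

DF-MAB applies the filter repeatedly, at increasing precision, along a tree of shortage intervals. Fix $\epsilon>0$ and put $w_\ell=2^{1-\ell}\epsilon$. The root has depth 0 and covers all shortages. Its children are the intervals $[r\epsilon,(r+1)\epsilon)$, for integers $r$, that meet $[0,n]$. Every other node has its two halves as children. A node at depth $\ell\ge1$ thus has length $w_\ell$.

A node at depth $\ell$ has a *quota* $M_\ell$ and, if $\ell\ge1$, a *warm-up length* $M'_\ell$:
$$M_\ell=\Big\lceil \frac{n^2\ln T}{w_{\ell+1}^2}\Big\rceil,\qquad M'_\ell=\min\Big\{M_\ell,\Big\lceil\frac{40n^2K\ln T}{w_\ell}\Big\rceil\Big\}.$$

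**Algorithm 2:** DF-MAB

**Input:** Bids, horizon $T$, precision $\epsilon$.
**Output:** Selections $S_1,\dots,S_T$.

1. Assign round $t$ to the shallowest node that contains $D_t$ and has not filled its quota.
2. The root has set $A=N$ and selects all agents in each of its rounds.
3. When another node receives its first round, run DF on its interval. Use its parent's set as the pool, together with its parent's estimates. This gives the node's $A$, $g$, $q$ and $a$.
4. In the node's first $M'_\ell$ rounds, select $A$. In its remaining rounds, select
$$A^-=A\setminus\{i: q_i=0\text{ and }a_i<Q(A)\}.$$
5. When a node fills its quota, estimate each $p_i$, $i\in A$, by its sample mean over that node's rounds. If the node is not the root and $q_i=0$, use only the warm-up rounds.

The assignment of rounds to nodes depends only on the shortages. Note also that $Q(A^-)=Q(A)$ and $V(A^-)=V(A)$.

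### Regret Analysis for DF-MAB

In this subsection, implicit constants depend only on $n$ and are $n^{O(n)}$.

**Theorem 1** *Let $\sqrt{T\ln T}\le\Lambda\le T^{2/3}$ and $\epsilon=\sqrt{\ln T/\Lambda}$. On every instance with $n$ agents, DF-MAB has*
$$R^L=O(\Lambda),\qquad R^G=O\big(T\sqrt{\ln T/\Lambda}\big).$$

We prove the theorem through two lemmas. Let $\mathcal E$ be the event that every call to DF has accurate input.

**Lemma 4** *Under truthful bidding, $\Pr(\mathcal E)\ge1-2n/T$.*

**Proof:** Consider a node at depth $\ell$ that fills its quota. Condition on the outcomes in its ancestors' rounds. These determine its $A$ and $q$, and are independent of the outcomes in its own rounds. Suppose that the node is the root or that its input is accurate. Put $x=w_{\ell+1}/n$.

By Hoeffding's inequality, a mean of $M_\ell$ samples errs by more than $x$ with probability at most $2T^{-2}$.

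If fewer samples are used, then $q_i=0$, so $p_i\le2Kw_\ell$ by Lemma 2. Bernstein's inequality then bounds the error probability by
$$2\exp\Big(-\frac{M'_\ell x^2}{2p_i+2x/3}\Big)\le2\exp\Big(-\frac{M'_\ell w_\ell}{20n^2K}\Big)\le2T^{-2}.$$
So the node passes inaccurate estimates to its children with probability at most $2nT^{-2}$. At most $T$ nodes fill their quotas, and a union bound finishes the proof. □

**Lemma 5** *On $\mathcal E$, in every round not assigned to the root, $u_j\le P(S_t)$ for all $j\notin S_t$. Hence no addition improves $S_t$.*

**Proof:** Let $N=A_0\supseteq A_1\supseteq\dots\supseteq A_\ell\supseteq S_t$ be the sets on the path to the current node. Any $k\in A_\ell\setminus S_t$ has $a_k\le Q(S_t)-1$ at that node, so $u_k<P(S_t)$ by (2). Every interval on the path contains $D_t$. Applying Lemma 3 at depths $\ell,\ell-1,\dots,1$ extends the inequality to all of $N\setminus S_t$. □

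**Proof of Theorem 1:** A round contributes $O(n^2)$ to either regret. We may assume $8K\epsilon\le1$, since otherwise $T\le n^{O(n)}$ and the claim is trivial. Thus $g\le1$ at every node. The root's rounds contribute $O(M_0)=O(\Lambda)$, and the failure of $\mathcal E$ contributes $O(1)$. Assume $\mathcal E$ and consider the other rounds.

*Global regret.* Apply (3) at each node on the path to the current one. This shows that $W_t(S_t)$ is within $\sum_{\ell\geq1} 48nKw_\ell\le96nK\epsilon$ of the global optimum. Hence $R^G=O(\Lambda+\epsilon T)$, which is $O(\epsilon T)$ because $\Lambda\le T^{2/3}$.

*Number of nodes.* At depth 1, $O(1/\epsilon)=O(T^{1/3})$ nodes receive rounds. At depth $\ell\ge2$, a node receives rounds only after its parent fills its quota. So $O(\min\{1/w_\ell,Tw_\ell^2\})$ nodes at that depth receive rounds. Summing the two geometric series gives $O(T^{1/3})$ nodes in all.

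*Local regret.* By Lemma 5, only removals can gain. We distinguish three kinds at a node of depth $\ell$.

1. *A removal in a warm-up round.* By (3), the gain is $O(w_\ell)$. The total at the node is $O(M'_\ell w_\ell)=O(\ln T)$.
2. *Removal of $i\in A^-$ with $q_i=0$.* Here $a_i\ge Q(A)=Q(A^--i)$ and $p_i\le g/4$. By (1) and (2), the gain is at most $g^2/2$. The total at the node is $O(M_\ell w_\ell^2)=O(\ln T)$.
3. *Removal of $i\in A^-$ with $q_i>0$.* Optimality of $A$ gives $a_i\ge Q(A-i)=Q(A^--i)$. By (1) and (2), the gain is less than $2g$. It is positive only if $0<P(A^--i)-u_i<g$.

The first two kinds contribute $O(T^{1/3}\ln T)$ in all.

A positive gain of the third kind requires $D_t$ to lie within $8Kw_\ell$ of a number $P(S)+\frac12+\frac{c_i}2$. There are at most $n2^n$ such numbers. So only $O(1)$ nodes at each depth incur this kind of regret, and its total is
$$\sum_{\ell\ge1}O\big(w_\ell\min\{M_\ell,T\}\big)=\sum_{\ell\ge1}O\Big(\min\Big\{\frac{\ln T}{w_\ell},\,Tw_\ell\Big\}\Big)=O(\sqrt{T\ln T}).$$
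Every contribution to $R^L$ is therefore $O(\Lambda)$. □

## Imperfect Information Setting: Unknown CPRs

We now supply the prices. They must be computable from observed outcomes on every table $X$, including tables on which the estimates are wrong.

**Theorem 2** *DF-MAB has offer prices that make it DSIC and IR. Truthful bidding maximizes an agent's utility in each round separately.*

**Proof:** Fix the shortages, the table $X$, the bids of all agents but $i$, and a round $t$. The path to the node of round $t$ does not depend on the bids. Neither do the rounds assigned to each node on it.

Let $B$ be the set of bids for which $i\in S_t$. If $B$ is empty, agent $i$ gets zero in this round whatever it bids. Otherwise, take the run with some bid $b\in B$ and record the pool and the estimates at each node on the path.

We claim that $b'\in B$ exactly when $b'$ passes every filter on the path, and the test in Step 4, *on these recorded inputs*. The input at depth 1 is the same in both runs. Suppose the inputs agree at some node.

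- If $b'$ fails there, then $i$ is absent from all descendants, so $b'\notin B$.
- If $b'$ passes, then Lemma 1, applied to the larger of $b$ and $b'$, shows that both runs return the same $A$. They also have the same $q$. Step 5 therefore reads the same entries of $X$, and the inputs agree at the next node.

The claim follows by induction. Each of these tests is preserved by lowering the bid. Hence $B$ is an interval with left endpoint 0, and the mechanism can compute it from its observations whenever it selects $i$.

Set $r_i^t=\sup B$. This price is at least the bid and is the same for all bids in $B$. If $c_i\in B$, selection has nonnegative value to the agent, and the truthful bid obtains it. If $c_i\notin B$, selection has nonpositive value, and the truthful bid avoids it. □

### Lower Bounds

We first show that the prices of every DSIC and IR mechanism reveal its thresholds.

**Lemma 6** *Fix a DSIC and IR mechanism, the shortages, a table $X$, a round $t$, and the bids of all agents but $i$. There is a number $\theta_t$ such that, for almost every bid $b$, agent $i$ is selected in round $t$ exactly when $b<\theta_t$. Moreover, $\theta_t$ is determined by the observations in the run where $i$ bids 0.*

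**Proof:** For a fixed table, let $x(b)$ be the number of units that $i$ delivers when bidding $b$. Let $\pi(b)$ be its utility when both its cost and its bid are $b$. The payment identity of Myerson (1981) says that DSIC implies that $x$ is nonincreasing and that $\pi(b)=\pi(1)+\int_b^1x(z)\,dz$.

Apply this to two tables that agree with $X$ before round $t$, are zero after round $t$, and differ only in $X_{t,i}$. Let $y(b)$ indicate selection in round $t$, and let $r(b)$ be the price, taken as 0 if $i$ is not selected. Both are the same for $X$ and for these two tables. Subtracting the two identities gives
$$y(b)(r(b)-b)=h+\int_b^1y(z)\,dz,\qquad h=y(1)(r(1)-1).$$
By IR, $h\ge0$.

Put $\theta_t=\int_0^1y(z)\,dz$. If $y(b)=0$, both terms on the right vanish, so $\theta_t\le b$. Thus $y=1$ on $[0,\theta_t)$, and consequently $y=0$ almost everywhere above $\theta_t$.

If $h>0$, then $y\equiv1$ and $\theta_t=1$. Taking $b=0$ therefore gives $\theta_t=\min\{1,\,y(0)r(0)\}$ in all cases. □

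**Theorem 3** *Let $n\ge2$.*

1. *Every mechanism, truthful or not, has $R^L\ge\sqrt T/128$ on some instance.*
2. *Let $\Lambda\ge1$. Suppose a DSIC and IR mechanism has $R^L\le\Lambda$ on all instances, or $R\le\Lambda$ on all instances. Then $R=R^G\ge T/(480\sqrt\Lambda)$ on some instance.*

*In particular, every DSIC and IR mechanism has worst-case regret $\Omega(T^{2/3})$ against GLS.*

**Proof:** Set $D_t=1$ throughout, so that $u_i=(1-c_i)/2$. Agents other than 1 and 2 have AR 0 and CPR 1. They affect neither $W$ nor the information available, so we omit them.

We compare instances $+$ and $-$ that differ only in one AR, which is $\frac38\pm\delta$ with $\delta\le\frac1{16}$. The Kullback–Leibler divergence of one sample is at most $4\delta^2/(\frac5{16}\cdot\frac{11}{16})<19\delta^2$. Suppose that this agent is selected $m$ times in expectation under $+$. By the chain rule, the divergence between the observed histories is at most $19\delta^2m$. If this is at most $\frac12$, Pinsker's inequality gives
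$$\Pr\nolimits_+(E)+\Pr\nolimits_-(E^c)\ge\tfrac12\tag{4}$$
for every event $E$ determined by the history.

*Part 1.* Take $u_1=\frac12$, $u_2=\frac38$, $p_1=\frac38\pm\delta$, $p_2=\frac14$ and $\delta=1/(16\sqrt T)$. A set without agent 1 gains at least $p_1/2\ge\delta/2$ by adding it. Under $+$, the set $\{1,2\}$ gains $\delta/2$ by removing agent 2. Under $-$, the set $\{1\}$ gains $\delta/2$ by adding agent 2.

Since $m\le T$, (4) applies to each event $\{2\in S_t\}$. The two local regrets therefore sum to at least $\delta T/4$, and one of them is at least $\sqrt T/128$.

*Part 2.* Take $p_1=\frac38$, $p_2=\frac38\pm\delta$, $u_2=\frac14$ and $\delta=1/(30\sqrt\Lambda)$.

First let $c_1=0$. GLS returns $\{1\}$, which is globally optimal. So $R^L\le R^G=R$ here, and either hypothesis gives $R^L\le\Lambda$. The set $\{2\}$ gains at least $3/64$ by adding agent 1. The set $\{1,2\}$ gains at least $5/64$ by removing agent 2. Hence $m\le64\Lambda/3$, and (4) holds for this run.

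Now apply Lemma 6 to agent 1. There are finitely many tables and rounds. So there is a bid $z$ with $|z-\frac12|\le\delta/2$ such that, for all of them, bidding $z$ leads to selection exactly when $z<\theta_t$.

Let $c_1=z$. Then $|W(\{1\})-\frac3{16}|\le\frac{3\delta}{16}$ and $W(\{2\})=\frac3{16}\pm\frac\delta2$. Both singletons beat $\emptyset$. They also beat $\{1,2\}$, since $u_1<p_2$ and $u_2<p_1$. As $|u_1-u_2|\le\delta/4$, GLS returns the optimal set, which is $\{2\}$ under $+$ and $\{1\}$ under $-$.

Thus selecting agent 1 under $+$ loses at least $\delta/4$, and so does omitting it under $-$. The event $\{z<\theta_t\}$ is determined by the run with bid 0, so (4) applies to it. The two regrets sum to at least $\delta T/8$, and one of them is at least $T/(480\sqrt\Lambda)$.

For the last assertion, let $\Lambda$ be the larger of 1 and the worst-case value of $R$. Part 2 gives $\Lambda^{3/2}\ge T/480$. □

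**Corollary 1** *Fix $n\ge2$. There are deterministic DSIC and IR mechanisms with worst-case $R^L=\tilde O(T^\alpha)$ and $R=\tilde O(T^\beta)$ if and only if $\alpha\ge\frac12$, $\beta\ge\frac23$ and $\alpha+2\beta\ge2$. The same holds with $R^G$ in place of $R$.*

**Proof:** Necessity follows from Theorem 3. For sufficiency, use Theorems 1 and 2 with $\Lambda=\max\{\sqrt{T\ln T},\,T^{\min\{\alpha,2/3\}}\}$, for large $T$. □

The restriction to changes of one agent is essential for the $\sqrt T$ rate. Only two agents matter in the instances above, so regret against changes of two agents equals $R^G$ there. The same proof makes it $\Omega(T^{2/3})$.

## A Polynomial-Time Variant

If only local regret matters and the ARs are bounded below, a single scan can replace DF.

**Theorem 4** *Suppose all ARs are at least a known $p_0>0$. There is a deterministic polynomial-time DSIC and IR mechanism with*
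$$R^L=O\Big(\sqrt{n^3T\ln T/p_0}+n^3\ln T/p_0^2\Big),$$
*where the implicit constant is absolute.*

**Proof:** Use the same tree and quotas, with $\epsilon=p_0/5$. Every node selects its set $A$ in all its rounds and estimates from all of them. Replace DF by the following scan. Start with $A=U$ and visit the agents in decreasing order of bid, breaking ties by index. Remove $j$ if
$$d-\tfrac12-\tfrac{b_j}2<\sum_{i\in A-j}\hat p_i-2w.$$

*Incentives.* A retained agent that lowers its bid is visited no earlier. The agents it passes see the same set as before, and its own test becomes easier. So Lemma 1 holds, and with it the proof of Theorem 2. For each position in the order, an agent's test is one linear inequality in its bid. The tree in use has depth $O(\log T)$, so prices can be computed in polynomial time.

*Additions.* Suppose the input is accurate, and let $A'$ be the current set when $j$ is visited. Removal of $j$ implies $u_j<P(A'-j)$. Retention implies $u_j\ge P(A'-j)-4w$.

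We verify Lemma 3. If $S=A$, the last agent removed has $u_j<P(A)$, and those removed earlier have no larger $u_j$. Otherwise take $k\in A\setminus S$, so that $u_k\le P(S)\le P(A-k)$. A removal after the visit to $k$ would give $u_k\ge P(A-k)+p_0-4w>P(A-k)$, a contradiction. So every removed $j$ precedes $k$ and has $u_j\le u_k\le P(S)$. Lemmas 4 and 5 now follow as before.

*Removals.* Assume $\mathcal E$. At depth $\ell$, a removal gains at most $8w_\ell$. Fix a depth-1 node with set $A_1$, and consider the rounds in its subtree.

If $S_t\subsetneq A_1$, every $i\in S_t$ has $u_i\ge P(A_1-i)-4\epsilon>P(S_t-i)$, so no removal gains. If $S_t=A_1\neq\emptyset$, a removal gains only when
$$D^*-4w_\ell\le D_t<D^*,\qquad D^*=\max_{i\in A_1}\Big(P(A_1-i)+\tfrac12+\tfrac{c_i}2\Big).$$
This involves at most five nodes at each depth of the subtree. There are $O(n/p_0)$ subtrees, so these rounds contribute
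$$\sum_{\ell\ge1}O\Big(\min\Big\{\frac{n^3\ln T}{p_0w_\ell},\,Tw_\ell\Big\}\Big)=O\Big(\sqrt{n^3T\ln T/p_0}\Big).$$
By (1), any round has local regret $O(n)$. So the root and the failure of $\mathcal E$ contribute $O(n^3\ln T/p_0^2)$. □

## An Example for GLS-MAB

None of our proofs uses the regret bound stated for GLS-MAB (Jain and Gujar 2020, Theorem 3). That bound can fail when an agent lies on the boundary of the GLS test.

GLS-MAB uses confidence bounds $\hat p_i^\pm=\hat p_i\pm\sqrt{2\ln t/n_i}$, where $n_i$ counts the selections of $i$. It scans the agents in decreasing order of $\hat p_i^++u_i$ and adds $i$ if $u_i>\sum_{j\in S}\hat p_j^-$.

Take $D_t=1.4$, $p=(0.5,0.8,0.2)$ and $c=(0,0.8,0.2)$, so that $u=(0.9,0.5,0.8)$. The keys $p_i+u_i$ are $1.4$, $1.3$ and $1$. GLS returns the optimal set $\{1,3\}$, with $W=1.02$. Every set without agent 3 has $W\le0.9$.

By Hoeffding's inequality, all ARs lie strictly inside their confidence intervals in all but $O(1)$ rounds in expectation. By counting samples, every selected agent has confidence radius at most $0.01$ in all but $O(\log T)$ rounds.

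Suppose agent 3 is selected in a round where both properties hold. Its key is below $1.02$, so it is scanned last. Agents 1 and 2 are both added, in either order, because $\hat p_1^-<0.5=u_2$ and $\hat p_2^-<0.8<u_1$. Then $\hat p_1^-+\hat p_2^->1.26>u_3$, so agent 3 is rejected, a contradiction. Hence $R\ge0.12\,T-O(\log T)$.

## Conclusion and Future Work

For a fixed number of agents, we determined which pairs of local and global regret exponents deterministic DSIC and IR mechanisms can achieve. Local regret $\tilde O(\sqrt T)$ is attainable. The best regret compatible with it is $\tilde\Theta(T^{3/4})$, against GLS and against the global optimum alike.

The constants in Theorem 1 and the running time of DF are $n^{O(n)}$. We do not know whether the full trade-off can be attained with polynomial dependence on $n$. It also remains open whether it survives when agents can withhold a reduction that they are able to deliver.
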